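# Mismatched Decoding with Binning for Oblivious Relaying and Connections to Tropical Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In oblivious relaying, a relay that does not know the codebook describes the output of a discrete memoryless channel over a link of rate $B$. Wu and Joudeh analyzed a mismatched receiver that maximizes a fixed metric jointly over the codebook and a bin of reconstruction sequences. From it they derived the LM rate that was already known without binning. We determine how far this can be improved when the relay map and the bins, which may overlap, are optimized. Throughout, alphabets are finite, the metric is strictly positive, and the channel codebook is drawn from the constant composition ensemble.

We first establish a single-letter achievable rate. It is the information bottleneck objective, less the divergence from the posterior to a convex set generated by the tropical span of the metric. A matching converse shows that its concave envelope in $B$ is the capacity when time sharing between separately decoded frames is allowed. Without time sharing, the rate itself is the capacity if the input or reconstruction alphabet is binary, or if the link can carry the entire channel output. In the second part, we show that the largest capacity a metric supports over all channels is the logarithm of its tropical rank. When this rank equals the number of inputs, the mismatched receiver attains the maximum likelihood error exponent at every rate, and also the optimal rate of source coding with a helper. For the Hamming metric on large alphabets, the capacity can exceed the LM rate by an arbitrarily large factor.

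## I. Introduction

We consider a transmitter that reaches its receiver only through a relay. The first hop is a discrete memoryless channel (DMC) $P_{Y|X}$, and the second is a noiseless link of rate $B$. Following Sanderovich *et al.* [2], the codebook is random and the relay knows only its distribution. This model is called oblivious relaying, or the information bottleneck (IB) channel. Wu and Joudeh [1] proved that its capacity under the constant composition ensemble is
$$C(B)=\max_{P_X,P_{V|Y}} I(X;V)\quad\text{s.t.}\quad I(Y;V)\le B,\tag{1}$$
where $X\to Y\to V$ is a Markov chain. They also bounded its reliability function, and later studied exponents for the corresponding source coding problem [10].

### A. Mismatched Decoding with Binning

Suppose the receiver must use a given metric $q(x,u)$, where $u$ ranges over a reconstruction alphabet $\mathcal U$. Dikshtein, Weinberger and Shamai [3] studied the case in which each relay index names one sequence in $\mathcal U^n$. With random channel and compression codebooks, they showed that the best rate is
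$$C_{\rm LM}(B)=\max_{P_X,P_{U|Y}}E_0(P_X,P_{U|X})\quad\text{s.t.}\quad I(Y;U)\le B.\tag{2}$$
Here $E_0$ is the LM rate [4]–[7]: the minimum of $I_Q(X;U)$ over all $Q_{XU}$ that have the marginals of $P_{XU}$ and satisfy $\mathbb E_Q\log q\ge\mathbb E_P\log q$. Solel and Somekh-Baruch [8] studied a related model in which the channel output is mapped to one sequence before mismatched decoding.

The receiver in [1] is more general. Each index names a *bin* of sequences, and the metric is maximized over all pairs of a codeword and a member of the bin. This gives the error exponent in [1, Theorem 5], from which the rate (2) is recovered in [1, Corollary 2]. The same construction gives an LM rate for source coding with a helper, the Wyner–Ahlswede–Körner (WAK) problem, in [1, Corollary 6].

The bins in [1] form an arbitrary partition of a covering code. We ask what this receiver can achieve when its bins are designed. We know of no earlier rate above (2) stated for it, and of no converse below (1).

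### B. Connections to Tropical Convexity

Fix a bin and all but one symbol of a candidate codeword. As a function of the remaining symbol $x$, the receiver's score has the form $\max_u[\log q(x,u)+b(u)]$. Such functions form the tropical (max-plus) span of the columns of $\log q$ [11]. We show that this local restriction determines the capacity with time sharing. Whether it ever causes a loss is decided by the tropical rank [12] of $\log q$.

### C. Contributions and Organization

All results concern finite alphabets and strictly positive metrics. The channel coding results concern the constant composition ensemble, as in [1], and not optimized codebooks.

First, we construct bins in two layers and obtain a single-letter achievable rate $C_q^\star(B)\ge C_{\rm LM}(B)$.

Second, we prove that no relay map and no choice of bins can exceed the concave envelope of $C_q^\star$. This determines the capacity with time sharing. For binary $\mathcal U$, a second converse removes the envelope.

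Third, we show that a metric is lossless on every channel if and only if its tropical rank is $|\mathcal X|$. In that case the whole reliability function is preserved. We also show that any metric without proportional rows preserves capacity on sufficiently noisy channels. Under either condition, the optimal WAK rate is attained.

Section II gives the model and Section III states the results. Sections IV to VII contain the proofs, with some details placed in the appendices. Section VIII lists what remains open.

### D. Notation

We write $\mathbf x=(x_1,\dots,x_n)$, $x^i=(x_1,\dots,x_i)$ and $x_i^n=(x_i,\dots,x_n)$. The type of $\mathbf x$ is $\hat P_{\mathbf x}$, and $\mathcal T_n(P_X)$ is a type class. For a compact set $\mathcal K$ of pmfs, $D(p\|\mathcal K)=\min_{g\in\mathcal K}D(p\|g)$. The upper concave envelope on $[0,\infty)$ is denoted by $\operatorname{conc}$. The norm $\|\cdot\|$ is Euclidean, $|t|^+=\max\{t,0\}$, and logarithms are natural. The letter $c$ denotes constants that depend only on $q$ and may change between occurrences.

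## II. Problem Setup

Fix finite alphabets with $|\mathcal X|\ge2$, a link rate $B>0$, and a metric $q:\mathcal X\times\mathcal U\to(0,\infty)$. Put $d=\log q$ and $d(\mathbf x,\mathbf u)=\sum_i d(x_i,u_i)$.

An $(n,R,B)$-code consists of a type $P_X$, a relay map $\varphi_n$ on $\mathcal Y^n$ with at most $e^{nB}$ values, and a nonempty bin $\mathsf B_l\subseteq\mathcal U^n$ for each value $l$. These may depend on the channel and the metric, but not on the codebook. The bins may overlap, as bins belonging to different output types may do in [1].

The $M=\lceil e^{nR}\rceil$ codewords are independent and uniform on $\mathcal T_n(P_X)$. Let $\mathbf X$ be the transmitted codeword, $\mathbf Y$ the channel output, and $L=\varphi_n(\mathbf Y)$. Given $L=l$, the receiver selects the message whose codeword maximizes
$$F_l(\mathbf x)=\max_{\mathbf u\in\mathsf B_l}d(\mathbf x,\mathbf u).\tag{3}$$
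Ties count as errors. Define
$$\mathcal S(l,\tau)=\{\mathbf x\in\mathcal T_n(P_X):F_l(\mathbf x)\ge\tau\},\qquad N=|\mathcal S(L,F_L(\mathbf X))|.$$
The ensemble-average error probability is $\bar\lambda_q=\mathbb E[1-(1-N/|\mathcal T_n(P_X)|)^{M-1}]$. Hence
$$\frac12\,\mathbb E\min\Big\{1,\frac{(M-1)N}{|\mathcal T_n(P_X)|}\Big\}\le\bar\lambda_q\le\mathbb E\min\Big\{1,\frac{(M-1)N}{|\mathcal T_n(P_X)|}\Big\}.\tag{4}$$

The capacity $C_q(B)$ is the supremum of the rates at which some sequence of codes has $\bar\lambda_q\to0$, with $C_q(0)=0$. The reliability function $E_q(R,B)$ is the supremum of $\liminf-\frac1n\log\bar\lambda_q$. Their counterparts for an unrestricted decoder are $C(B)$ and $E(R,B)$.

Under *time sharing*, a transmission is divided into finitely many separately decoded frames, and the link rates of the frames average to $B$. The capacity with time sharing is therefore $\operatorname{conc}C_q(B)$.

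## III. Main Results and Discussions

### A. Achievable Rate

The tropical span of $d$ is
$$\mathcal F=\Big\{f:\ f(x)=\max_{u}[d(x,u)+b(u)]\ \text{ for some }b\in\mathbb R^{\mathcal U}\Big\}.$$
Allowing some, but not all, of the $b(u)$ to equal $-\infty$ gives the same set. For $\theta=(s,a)\in[0,\infty)\times\mathbb R^{\mathcal X}$, define
$$g_{\theta,f}(x)=\frac{e^{sf(x)+a(x)}}{\sum_{x'}e^{sf(x')+a(x')}},\qquad \mathcal K_\theta=\operatorname{conv}\{g_{\theta,f}:f\in\mathcal F\}.$$
The set $\mathcal K_\theta$ is compact, since we may take $-2\max|d|\le b\le0$. Let
$$C_q^\star(B,P_X)=\sup_{\theta}\ \sup_{P_{V|Y}:\,I(Y;V)\le B}\Big\{I(X;V)-\sum_vP_V(v)\,D(P_{X|V=v}\|\mathcal K_\theta)\Big\},\tag{5}$$
where $X\to Y\to V$, and let $C_q^\star(B)=\sup_{P_X}C_q^\star(B,P_X)$. By the support lemma [16], $|\mathcal V|\le|\mathcal Y|+1$ suffices. The expression in braces is the maximum of
$$H(X)+\mathbb E\log g_V(X)\tag{6}$$
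over all choices of $g_v\in\mathcal K_\theta$, $v\in\mathcal V$.

**Theorem 1.** *For every IB channel and every positive metric, $C_q(B)\ge C_q^\star(B)$.*

*Proof:* See Section IV.

To compare with (2), write $g_{\theta,u}$ for $g_{\theta,f}$ with $f=d(\cdot,u)$. The dual form of the LM rate [6], [7] reads
$$E_0(P_X,P_{U|X})=H(X)+\sup_\theta\mathbb E\log g_{\theta,U}(X).\tag{7}$$
Thus $C_{\rm LM}$ is obtained from $C_q^\star$ by replacing $\mathcal K_\theta$ with the finite set $\{g_{\theta,u}\}_{u\in\mathcal U}$. Binning enlarges this set twice, first by a tropical span and then by a convex hull. Each enlargement corresponds to one layer of our bins.

### B. Converse

**Theorem 2.** *For every IB channel and every positive metric, $C_q(B)\le\operatorname{conc}C_q^\star(B)$. Consequently, the capacity with time sharing equals $\operatorname{conc}C_q^\star(B)$.*

*Proof:* See Section V.

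Fano's inequality does not involve the metric and gives only (1). We must instead bound from below the size of $\mathcal S(l,\tau)$, which is a union of arbitrarily many overlapping sets. We do so by turning this set into a sequential predictor whose predictions lie in the sets $\mathcal K_\theta$. The envelope appears because $\theta$ may vary along the sequence. A different argument avoids this when $\mathcal U$ is binary.

**Theorem 3.** *If $|\mathcal U|=2$, then $C_q(B)=C_q^\star(B)$.*

*Proof:* See Section VI.

### C. Tropical Rank and Error Exponent

The tropical rank $\operatorname{rk}(d)$ is the largest $r$ such that some $r\times r$ submatrix of $d$ has a unique maximum-weight perfect matching [12].

**Theorem 4.** *Let $q$ be a positive metric.*

1. *The maximum of $C_q(B)$ over all $B$ and all channels with input alphabet $\mathcal X$ is $\log\operatorname{rk}(d)$.*
2. *Suppose $\operatorname{rk}(d)=|\mathcal X|$. For all large $n$ and every channel, rate, type and relay map, there are bins such that*
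$$\bar\lambda_q\le e^{cn/\log n}\,\bar\lambda,$$
*where $\bar\lambda$ is the ensemble-average error probability under maximum likelihood decoding. In particular, $C_q(B)=C(B)$, and $E_q(R,B)=E(R,B)$ for all $R>0$.*

*Proof:* See Section VII.

Hence a metric preserves capacity on every IB channel exactly when $\operatorname{rk}(d)=|\mathcal X|$. For such metrics, the exponent in [1, Theorem 5] can be replaced by the matched exponent in [1, Theorem 1]. They include the Hamming metric, almost every metric with $|\mathcal U|\ge|\mathcal X|$, and every binary-input metric whose rows are not proportional.

**Corollary 1.** *We have $C_q(B)=C_q^\star(B)$ if $|\mathcal U|=2$, or $|\mathcal X|=2$, or $\operatorname{rk}(d)=|\mathcal X|$, or $B\ge\log|\mathcal Y|$.*

*Proof:* See Section VII-C.

**Example 1.** Let $\mathcal X=\mathcal U=\{0,1\}^k$ and $d(x,u)=\mathbb 1\{x=u\}$. The channel outputs the first $T$ bits of its input, where $T\in\{1,\dots,k\}$ is independent of the input and $\mathbb P\{T\ge t\}=1/t$ for $t=1,\dots,k$. For $B\ge\log|\mathcal Y|$, Theorem 4 gives
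$$C_q(B)=\mathbb E[T]\log2=\Big(1+\frac12+\dots+\frac1k\Big)\log2.$$
In contrast, for every $k$ we have $C_{\rm LM}(B)\le3$, and the exponent in [1, Theorem 5] vanishes for $R\ge3$. See Appendix B.

A metric of low rank can still be lossless on a large class of channels.

**Theorem 5.** *Suppose no two rows of $q$ are proportional. There is an $\epsilon>0$, depending only on $q$, such that $C_q(B)=C(B)$ for all $B$ whenever*
$$P_{Y|X}(y|x)\le(1+\epsilon)P_{Y|X}(y|x')\quad\text{for all }x,x',y.\tag{8}$$

*Proof:* See Section VII-C.

This applies, for instance, to the one-bit correlator $d(x,u)=xu$, with $u=\pm1$ and any finite $\mathcal X\subset\mathbb R$.

### D. Connections to the WAK Problem

In the WAK problem, $(\mathbf X,\mathbf Y)$ is IID with law $P_{XY}$. A transmitter describes $\mathbf X$ at rate $R$, and a helper sends $L=\varphi_n(\mathbf Y)$ at rate $B$. With an unrestricted decoder, the optimal rate is $R_{\rm h}(B)=\min\{H(X|V):I(Y;V)\le B\}$, where $X\to Y\to V$ [14], [15]. The mismatched receiver maximizes $F_L$ over the source sequences consistent with the transmitter's description.

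**Theorem 6.** *Every $R>H(X)-C_q^\star(B,P_X)$ is achievable in the mismatched WAK problem. If $\operatorname{rk}(d)=|\mathcal X|$, or if the hypotheses of Theorem 5 including (8) hold, the optimal mismatched rate is $R_{\rm h}(B)$.*

*Proof:* See Sections IV and VII-C.

**Example 2.** Let $X$ be uniform on $2k$ letters arranged in pairs, and let $Y$ name the pair containing $X$. Take the Hamming metric and $B\ge\log k$. The optimal rate is $\log2$, while the rate in [1, Corollary 6] is at least $\frac12\log(2k)-1/e$ (Appendix B). Disjoint bins suffice here: the bin of $\mathbf y$ is the set of sequences consistent with $\mathbf y$.

## IV. Achievable Rate

We prove Theorem 1 and the first statement of Theorem 6. Fix $P_X$, $P_{V|Y}$, $\theta=(s,a)$ and $g_v\in\mathcal K_\theta$ in (6). For a finite set $\mathcal W$, we can write
$$g_v=\sum_{w\in\mathcal W}\mu(w|v)h_w,\qquad h_w=g_{\theta,f_w},\qquad f_w(x)=\max_u[d(x,u)+b_w(u)].$$
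By continuity we may assume $s>0$. After replacing $V$ by a dummy symbol with small probability, we may also assume $I(Y;V)<B$. Shift each $b_w$ by a constant so that $h_w=e^{sf_w+a}$.

Let $u_w(x)$ attain the maximum in $f_w(x)$. Define $W$ and $U$ by
$$P_{W|XV}(w|x,v)=\frac{\mu(w|v)h_w(x)}{g_v(x)},\qquad U=u_W(X).$$
Then $d(X,U)+b_W(U)=f_W(X)$, and
$$I(X;W|V)\le\mathbb E\log\frac{P_{W|XV}(W|X,V)}{\mu(W|V)}=\mathbb E\log\frac{h_W(X)}{g_V(X)}.\tag{9}$$

### A. Relay Map and Bins

Call a tuple of sequences *typical* if its joint type is within $O(n^{-1/3})$ of the corresponding pmf. The implied constant may grow from one step to the next.

The type covering lemma [1, Lemma 1] states the following. For each joint type $Q_{YV}$, some set of at most $e^{nI_Q(Y;V)+o(n)}$ sequences contains, for every $\mathbf y\in\mathcal T_n(Q_Y)$, a partner with joint type $Q_{YV}$. We use it twice, rounding conditional pmfs to conditional types and taking unions over polynomially many types.

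1. There are at most $e^{nB}$ sequences $\mathbf v(l)$ and a map $\varphi_n$ such that $(\mathbf y,\mathbf v(\varphi_n(\mathbf y)))$ is typical whenever $\mathbf y$ is.
2. For each $l$, apply the lemma separately on each set $\{i:v_i(l)=v\}$. This gives a list $\mathcal W_l\subseteq\mathcal W^n$ of size at most $e^{nI(X;W|V)+o(n)}$. Whenever $(\mathbf x,\mathbf v(l))$ is typical, $(\mathbf x,\mathbf w)$ is typical for some $\mathbf w\in\mathcal W_l$.

For $\delta>0$, define
$$\mathsf B_l=\bigcup_{\mathbf w\in\mathcal W_l}\Big\{\mathbf u:\ \sum_ib_{w_i}(u_i)\ge n\big(\mathbb E\,b_W(U)-\delta\big)\Big\}.$$
An empty bin is replaced by an arbitrary singleton.

### B. Error Probability

Suppose first that $(\mathbf X,\mathbf Y)$ is IID. The $X_i$ are independent given $\mathbf Y$, and $L$ is a function of $\mathbf Y$. By Hoeffding's inequality, $(\mathbf X,\mathbf v(L))$ is typical except with probability $e^{-\Omega(n^{1/3})}$. For the IB channel, use a composition within $1/n$ of $P_X$ in each entry and with the same support. This conditions the IID law on an event of probability at least $n^{-O(1)}$, so typicality still holds with probability tending to one.

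On this event, choose $\mathbf w\in\mathcal W_l$ typical with $\mathbf X$, where $l=L$. For large $n$, the sequence $(u_{w_i}(X_i))_i$ lies in $\mathsf B_l$, and therefore $F_l(\mathbf X)\ge n(\mathbb E\,d(X,U)-\delta)$.

Let $\mathbf x'$ have the type of $\mathbf X$ and satisfy $F_l(\mathbf x')\ge F_l(\mathbf X)$. Take its maximizer $\mathbf u'\in\mathsf B_l$ and a corresponding $\mathbf w'\in\mathcal W_l$. Then
$$\sum_if_{w_i'}(x_i')\ge d(\mathbf x',\mathbf u')+\sum_ib_{w_i'}(u_i')\ge n\big(\mathbb Ef_W(X)-2\delta\big).$$
Also $\sum_ia(x_i')\ge n(\mathbb E\,a(X)-\delta)$, so
$$\prod_ih_{w_i'}(x_i')\ge\exp\{n[\mathbb E\log h_W(X)-(2s+1)\delta]\}.$$
For each $\mathbf w'$, the left side is a pmf in $\mathbf x'$. Summing over $\mathbf w'$ and using (9), the number of such $\mathbf x'$ is at most
$$\exp\{n[-\mathbb E\log g_V(X)+(2s+2)\delta]\}.\tag{10}$$
Since $\delta$ is arbitrary, (4) shows that every rate below (6) is achievable. This proves Theorem 1.

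In the WAK problem, the transmitter sends the type of $\mathbf X$ and a random hash of $\mathbf X$. By (10) and the union bound, the error probability vanishes when $R>-\mathbb E\log g_V(X)$ and $\delta$ is small. Some fixed hash does at least as well as the average, which proves the first statement of Theorem 6. ∎

## V. Converse

### A. Preliminaries

Consider codes of rate $R>0$ with $\bar\lambda_q\to0$. The type $P_X$ may depend on $n$, and all estimates below are uniform in it. By (4), $N\le|\mathcal T_n(P_X)|/(M-1)$ with probability tending to one. Hence
$$\mathbb E\log N\le n\big(H(P_X)-R\big)+o(n).\tag{11}$$

Fix a possible value $(l,\tau)$ of $(L,F_L(\mathbf X))$ and write $\mathcal S=\mathcal S(l,\tau)$. We discard the members of the bin that contribute nothing to $\mathcal S$:
$$\mathsf B'=\Big\{\mathbf u\in\mathsf B_l:\max_{\mathbf x\in\mathcal T_n(P_X)}d(\mathbf x,\mathbf u)\ge\tau\Big\},\qquad F'(\mathbf x)=\max_{\mathbf u\in\mathsf B'}d(\mathbf x,\mathbf u).$$
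For every $\mathbf x\in\mathcal X^n$, define the violation vector
$$z(\mathbf x)=\big(|\tau-F'(\mathbf x)|^+,\ nP_X-n\hat P_{\mathbf x}\big)\in[0,\infty)\times\mathbb R^{\mathcal X}.$$
It vanishes exactly on $\mathcal S$, and $\|z(\mathbf x)\|\le cn$.

**Lemma 1.** *There is a function $\eta$, depending only on $q$, with $\eta(\epsilon)\to0$ as $\epsilon\to0$, such that*
$$|\{\mathbf x\in\mathcal X^n:\|z(\mathbf x)\|\le\epsilon n\}|\le|\mathcal S|\,e^{n\eta(\epsilon)+o(n)}.$$

*Proof:* See Appendix A.

### B. A Sequential Predictor

Fix $\kappa\ge1$ and define a pmf on $\mathcal X^n$ by
$$G(\mathbf x)=Z^{-1}\exp\Big\{-\frac{\kappa}{2n}\|z(\mathbf x)\|^2\Big\}.$$
Let $\epsilon_\kappa=\sqrt{2\log|\mathcal X|/\kappa}$. Sequences with $\|z\|>\epsilon_\kappa n$ contribute at most $1$ to $Z$ in total. Lemma 1 therefore gives
$$-\log G(\mathbf x)=\log Z\le\log|\mathcal S|+n\eta(\epsilon_\kappa)+o(n)\quad\text{for }\mathbf x\in\mathcal S.\tag{12}$$

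Call a pmf on a product of copies of $\mathcal X$ *$\theta$-admissible* if, as a function of any one coordinate with the others fixed, it is a positive multiple of a member of $\mathcal K_\theta$. Such multiples are closed under addition, so mixtures and marginals of $\theta$-admissible pmfs are $\theta$-admissible. In particular, the conditional law of each coordinate given the preceding ones belongs to $\mathcal K_\theta$.

Divide $\{1,\dots,n\}$ into consecutive blocks $I_1,\dots,I_K$, with $K$ and all block lengths at most $\lceil\sqrt n\rceil$. Write $\mathbf x_{<k}$ and $\mathbf x_{>k}$ for the symbols before and after $I_k$.

**Lemma 2.** *For every $k$ and $\mathbf x_{<k}$, there are $\theta$-admissible pmfs $G_{k,\theta}(\cdot|\mathbf x_{<k})$ such that*
$$G(\mathbf x_{I_k}|\mathbf x_{<k})\le e^{c\kappa}\max_\theta G_{k,\theta}(\mathbf x_{I_k}|\mathbf x_{<k})\quad\text{for all }\mathbf x_{I_k}.$$
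*The values of $\theta$ satisfy $\|\theta\|\le c\kappa$ and belong to a set of size $n^{O(1)}$ that does not depend on $l,\tau,k$ or $\mathbf x_{<k}$.*

*Proof:* Fix $\mathbf x_{>k}$ as well. Let $\mathbf x^\circ$ be the sequence obtained by filling $I_k$ with a fixed letter, and put $\theta=(s,a)=\frac\kappa nz(\mathbf x^\circ)$. Consider
$$\Phi(t,\mathbf r)=-\frac\kappa{2n}\Big[(|\tau-t|^+)^2+\|nP_X-\mathbf r\|^2\Big].$$
Its gradient is $(\kappa/n)$-Lipschitz and equals $\theta$ at $(F'(\mathbf x^\circ),n\hat P_{\mathbf x^\circ})$. Changing the symbols in $I_k$ moves this argument by at most $c\sqrt n$. So, up to a term independent of $\mathbf x_{I_k}$ and an error of at most $c\kappa$, the function $\log G(\mathbf x)$ equals
$$sF'(\mathbf x)+\sum_{i\in I_k}a(x_i).\tag{13}$$
It follows that $G(\cdot|\mathbf x_{<k},\mathbf x_{>k})$ is at most $e^{c\kappa}$ times the pmf proportional to the exponential of (13).

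That pmf is $\theta$-admissible. Indeed, as a function of $x_i$, we have $F'(\mathbf x)=\max_u[d(x_i,u)+b(u)]$ with
$$b(u)=\max_{\mathbf u\in\mathsf B':\,u_i=u}\ \sum_{j\ne i}d(x_j,u_j).$$

Now average over $\mathbf x_{>k}$ under $G(\cdot|\mathbf x_{<k})$. Group the terms by their value of $\theta$, and let $G_{k,\theta}$ be the normalized mixture within a group. The average over groups is at most the maximum. Finally, $\tau$, $F'$ and $\hat P_{\mathbf x}$ are all determined by joint types on $\mathcal X\times\mathcal U$, so $\theta$ takes polynomially many values. ∎

### C. Main Proof

Let $\Theta_k$ attain the maximum in Lemma 2 at the transmitted $\mathbf X$, with $(l,\tau)=(L,F_L(\mathbf X))$. Put
$$A=(F_L(\mathbf X),\Theta_1,\dots,\Theta_K).$$
Then $H(A)=O(\sqrt n\log n)$. Lemma 2 and the chain rule give
$$G(\mathbf X)\le e^{o(n)}\prod_ig_i(X_i),$$
where $g_i$ is determined by $(L,A,X^{i-1})$, and $g_i\in\mathcal K_{\Theta_k}$ for $i\in I_k$.

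Let $J$ be an independent uniform index in $\{1,\dots,n\}$, and set
$$X=X_J,\qquad Y=Y_J,\qquad V=(L,A,X^{J-1},Y^{J-1},J).$$
Let $\Theta$ be the parameter of the block containing $J$. Both $\Theta$ and $g_J$ are functions of $V$, and we write $g_V$ for the latter. By (11) and (12),
$$R\le H(X)+\mathbb E\log g_V(X)+\eta(\epsilon_\kappa)+o(1).\tag{14}$$

It remains to recover the constraints in (5). As in change of measure converses [18], we first show that they hold approximately.

Every $(X_i,Y_i)$ has law $P_{XY}=P_XP_{Y|X}$, and $H(\mathbf X,\mathbf Y)\ge nH(X,Y)-O(\log n)$. Hence the inequalities $H(\mathbf Y)\le nH(Y)$ and $H(\mathbf X|\mathbf Y)\le nH(X|Y)$ are both tight up to $O(\log n)$. Since $L$ is a function of $\mathbf Y$ and $H(L)\le nB$,
$$\begin{aligned}
H(Y|\Theta)&\ge\tfrac1nH(\mathbf Y|A)\ge H(Y)-o(1),\\
H(X|Y,V)&\ge\tfrac1nH(\mathbf X|\mathbf Y,A)\ge H(X|Y)-o(1),\\
H(Y|V)&\ge\tfrac1nH(\mathbf X,\mathbf Y|L,A)-H(X|Y)\ge H(Y)-B-o(1).
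\end{aligned}\tag{15}$$

Let $Q$ be the law of $(\Theta,X,Y,V)$, and define
$$\tilde Q(\theta,x,y,v)=Q(\theta)P_{XY}(x,y)Q(v|y,\theta).$$
Where the last factor is undefined, use $Q(v|\theta)$. The first two lines of (15) give
$$D(Q\|\tilde Q)=I(Y;\Theta)+I(X;V|Y)=o(1).$$
By Pinsker's inequality, the total variation distance also tends to zero.

We have $|\log g_v(x)|\le c\kappa$, so (14) remains valid under $\tilde Q$. The Alicki–Fannes inequality [17] states that $H(Y|V)$ is continuous in total variation, with a modulus depending only on $|\mathcal Y|$. Thus the last bound on $H(Y|V)$ in (15) also remains valid.

Under $\tilde Q$, conditioned on $\Theta=\theta$, the pair $(X,Y)$ has law $P_{XY}$, the chain $X\to Y\to V$ holds, and $g_V\in\mathcal K_\theta$. Put $B_\theta=I_{\tilde Q}(Y;V|\Theta=\theta)$. Since $V$ determines $\Theta$, we have $\mathbb EB_\Theta\le B+o(1)$. By (6) and Jensen's inequality,
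$$R\le\mathbb E\,C_q^\star(B_\Theta)+\eta(\epsilon_\kappa)+o(1)\le\operatorname{conc}C_q^\star(B+o(1))+\eta(\epsilon_\kappa)+o(1).$$
The envelope is nondecreasing and is continuous at $B>0$. Letting $n\to\infty$ and then $\kappa\to\infty$ proves the bound. Together with Theorem 1, it gives $\operatorname{conc}C_q=\operatorname{conc}C_q^\star$. ∎

## VI. Binary Reconstruction Alphabets

We prove Theorem 3 by passing the transmitted codeword through a test channel that increases entropy while nearly preserving its type and not appreciably lowering its score. Auxiliary channels have been used in other mismatch converses [9]. Ours comes from an unnormalized form of Blackwell's comparison of dichotomies [19]. Let $\mathcal U=\{0,1\}$.

### A. The Test Channel

Fix a pmf $Q_{XUV}$. For a channel $T=P_{\tilde X|XUV}$, define
$$\begin{aligned}
\Gamma(T)&=\inf_{W}\big[H(\tilde X|V,W)-H(X|V,W)\big],\\
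\Delta(T)&=\big(\mathbb E[d(\tilde X,U)-d(X,U)],\ Q_{\tilde X}-Q_X\big).
\end{aligned}$$
The infimum is over finite-valued $W$ with $W\to(X,U,V)\to\tilde X$. Put $D_\theta(Q)=\sum_vQ(v)D(Q_{X|V=v}\|\mathcal K_\theta)$.

**Lemma 3.** *For every $\theta$, some $T$ satisfies $\Gamma(T)+\langle\theta,\Delta(T)\rangle\ge D_\theta(Q)$.*

*Proof:* Fix $v$. Let $g_v$ attain $D(Q_{X|V=v}\|\mathcal K_\theta)$, and put $r_v=Q_{X|V=v}/g_v$ and $e_u(x)=e^{sd(x,u)+a(x)}$. First-order optimality gives $\sum_xr_v(x)g_{\theta,f}(x)\le1$ for all $f\in\mathcal F$. Thus
$$\sum_xr_v(x)\,h(e_0(x),e_1(x))\le\sum_xh(e_0(x),e_1(x))\tag{16}$$
for every $h(e_0,e_1)=\max\{\alpha e_0,\beta e_1\}$ with $\alpha,\beta\ge0$.

Now let $h$ be any finite maximum of linear forms with nonnegative coefficients. For $t\ge0$,
$$h(1,t)=\alpha+\beta t+\sum_j\mu_j\max\{t_j,t\}.$$
Here $t_j$ are the breakpoints, $\mu_j\ge0$ the jumps in slope, $\beta\ge0$ the first slope, and $\alpha\ge0$ the intercept of the last piece. By homogeneity, (16) holds for this $h$ too. This is the only step that uses $|\mathcal U|=2$.

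We claim that some stochastic matrix $\Lambda_v$ satisfies
$$r_v(x)e_u(x)\le\sum_{\tilde x}\Lambda_v(x|\tilde x)e_u(\tilde x)\quad\text{for all }x,u.\tag{17}$$
Otherwise, separation gives weights $\omega(x,u)\ge0$ with
$$\sum_{x,u}\omega(x,u)r_v(x)e_u(x)>\sum_{\tilde x}\max_x\sum_u\omega(x,u)e_u(\tilde x).$$
This contradicts (16) for $h(e_0,e_1)=\max_x\sum_u\omega(x,u)e_u$.

For $Q(x,v)>0$, take $T(\tilde x|x,u,v)$ proportional to $\Lambda_v(x|\tilde x)e_u(\tilde x)$. For any $W$ as above,
$$\begin{aligned}
H(\tilde X|V,W)-H(X|V,W)&=H(\tilde X|X,V,W)-H(X|\tilde X,V,W)\\
&\ge H(\tilde X|X,U,V)-H(X|\tilde X,V)\\
&\ge\mathbb E\log\frac{\Lambda_V(X|\tilde X)}{T(\tilde X|X,U,V)}\\
&\ge\mathbb E\log\frac{r_V(X)e_U(X)}{e_U(\tilde X)}.
\end{aligned}$$
The last step uses (17), and the final expression is $D_\theta(Q)-\langle\theta,\Delta(T)\rangle$. ∎

The function $\Gamma$ is an infimum of continuous concave functions, so it is concave and upper semicontinuous. Let $\Omega_\kappa=\{\theta:s\ge0,\|\theta\|\le\kappa\}$. Both $\Omega_\kappa$ and the set of channels are compact and convex, so the minimax theorem [22] and Lemma 3 give a single $T_Q$ with
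$$\Gamma(T_Q)+\min_{\theta\in\Omega_\kappa}\langle\theta,\Delta(T_Q)\rangle\ge\inf_{\theta\in\Omega_\kappa}D_\theta(Q)\ge0.$$
Write $\Delta(T_Q)=(\Delta_0,\Delta_1)$. The minimum on the left is $-\kappa\|(|-\Delta_0|^+,\Delta_1)\|$. Since $\Gamma\le\log|\mathcal X|$, we obtain
$$\Gamma(T_Q)\ge\inf_{\theta\in\Omega_\kappa}D_\theta(Q),\qquad\|(|-\Delta_0|^+,\Delta_1)\|\le\frac{\log|\mathcal X|}\kappa.\tag{18}$$

### B. Main Proof

Consider codes satisfying (11). We quantize conditional distributions, as in the inherently typical subset lemma [20]. Fix $\delta>0$ and partition the simplex on $\mathcal X$ into finitely many convex cells, on each of which the entropy varies by at most $\delta$. Let $V_i$ be the cell containing the conditional law of $X_i$ given $(L,X^{i-1})$. For an independent uniform index $J$,
$$H(X_J|V_J)\le\tfrac1nH(\mathbf X|L)+\delta.\tag{19}$$

Let $\mathbf U\in\mathsf B_L$ attain $F_L(\mathbf X)$, and let $\hat Q$ be the joint type of $(\mathbf X,\mathbf Y,\mathbf U,\mathbf V)$. Given $\hat Q=Q$, generate $\tilde{\mathbf X}$ memorylessly through $T_Q$. Put $W_i=(L,X^{i-1},\tilde X_{i+1}^n,i)$, which determines $V_i$.

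Conditioned on $\hat Q=Q$, the triple $(X_J,U_J,V_J)$ has law $Q_{XUV}$, and $W_J\to(X_J,U_J,V_J)\to\tilde X_J$. Under this conditioning, replacing one coordinate at a time gives
$$H(\tilde{\mathbf X}|L)-H(\mathbf X|L)=\sum_i\big[H(\tilde X_i|W_i)-H(X_i|W_i)\big]\ge n\Gamma(T_Q).$$
Average over $\hat Q$, whose entropy is $O(\log n)$, and use (18) and (19):
$$\tfrac1nH(\tilde{\mathbf X}|L,\hat Q)\ge\mathbb E\Big[H_{\hat Q}(X|V)+\inf_{\theta\in\Omega_\kappa}D_\theta(\hat Q)\Big]-\delta-o(1).\tag{20}$$

The type $\hat Q$ determines $\tau=F_L(\mathbf X)$, and $\mathbf U\in\mathsf B'$. By (18) and Chebyshev's inequality, $\|z(\tilde{\mathbf X})\|\le n\epsilon_\kappa^2$ with probability tending to one. Lemma 1 then gives
$$H(\tilde{\mathbf X}|L,\hat Q)\le\mathbb E\log N+n\eta(\epsilon_\kappa^2)+o(n).$$
Combining this with (11) and (20),
$$R\le\mathbb E\,\xi(\hat Q)+\delta+\eta(\epsilon_\kappa^2)+o(1),\qquad\xi(Q)=I_Q(X;V)-\inf_{\theta\in\Omega_\kappa}D_\theta(Q).\tag{21}$$
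The function $\xi$ is continuous by (6), because $\log g$ is uniformly bounded for $g\in\mathcal K_\theta$ and $\theta\in\Omega_\kappa$.

It remains to locate $\hat Q$. Fix a type $Q_{XYV}$, and recall that $v_i$ is a function of $(l,x^{i-1})$. For each $l$, the product $\prod_iQ(x_i,y_i|v_i)$ sums to at most one over $(\mathbf x,\mathbf y)$. So does $\prod_iQ(y_i)Q(x_i|y_i,v_i)$ with $l=\varphi_n(\mathbf y)$. Hence the number of pairs producing this type is at most
$$\exp\big\{n\min\{B+H_Q(X,Y|V),\ H_Q(Y)+H_Q(X|Y,V)\}\big\}.$$
Multiplying by the probability of each pair, $\mathbb P\{\hat Q_{XYV}=Q\}$ is at most
$$(n+1)^{|\mathcal X|}\exp\Big\{-n\big[D(Q_{Y|X}\|P_{Y|X}|Q_X)+\max\{I_Q(X,Y;V)-B,\ I_Q(X;V|Y)\}\big]\Big\}.$$
The bracket is nonnegative and lower semicontinuous. Where it vanishes, $Q$ is feasible in (5), so $\xi(Q)\le C_q^\star(B)$. By compactness, $\limsup\mathbb E\,\xi(\hat Q)\le C_q^\star(B)$. Letting $\delta\to0$ and $\kappa\to\infty$ in (21) proves Theorem 3. ∎

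## VII. Tropical Rank and Error Exponent

We use a known criterion [13]. We have $\operatorname{rk}(d)\ge r$ if and only if there are a set $\mathcal A\subseteq\mathcal X$ of size $r$, columns $(u_x)_{x\in\mathcal A}$ and a function $a$ such that
$$d(x,u_x)+a(x)>d(x',u_x)+a(x')\quad\text{for all distinct }x,x'\in\mathcal A.\tag{22}$$
Indeed, (22) forces the $u_x$ to be distinct, and summing it shows that $x\mapsto u_x$ is the unique best matching. Conversely, given such a matching, assign the edge $x\to x'$ the weight $d(x',u_x)-d(x,u_x)+\epsilon$. For small $\epsilon>0$ all cycles have negative weight. Then (22) holds with $a(x)$ equal to the largest weight of a possibly empty path starting at $x$.

### A. The Largest Capacity

We prove the first part of Theorem 4. If $u$ attains the maximum in $f(x)$, then $f(x')-f(x)\ge d(x',u)-d(x,u)$ for all $x'$, so $g_{\theta,f}(x)\le g_{\theta,u}(x)$. Let $u_x$ maximize $g_{\theta,u}(x)$. By Jensen's inequality,
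$$H(X)+\mathbb E\log g_V(X)\le\log\sum_xg_{\theta,u_x}(x).$$
For $s=0$, the sum equals one.

For $s>0$, we use the Gumbel-max trick in the manner of the Caro–Wei argument for independent sets. Let $\zeta(x)$ be independent unit exponential variables. Call $x$ a *winner* if it uniquely maximizes
$$x'\mapsto sd(x',u_x)+a(x')-\log\zeta(x').$$
This has probability $g_{\theta,u_x}(x)$, so the sum above is the expected number of winners. The winners always satisfy (22), with $(a-\log\zeta)/s$ in place of $a$. Hence there are at most $\operatorname{rk}(d)$ of them. Thus $C_q^\star\le\log\operatorname{rk}(d)$, and Theorem 2 gives $C_q\le\log\operatorname{rk}(d)$.

For equality, take the noiseless channel, $B=\log|\mathcal X|$, and a nearly uniform type on a largest set $\mathcal A$ in (22). Let the bin of $\mathbf y$ be $\{(u_{y_i})_i\}$. By (22), $N=1$, so (4) shows that all rates below $\log|\mathcal A|$ are achievable. ∎

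### B. Error Exponent

The second part of Theorem 4 follows from the fact that one bin can imitate any ranking of a type class.

**Lemma 4.** *Suppose $\operatorname{rk}(d)=|\mathcal X|$ and $n$ is large. For every ordering $\mathbf x_1,\mathbf x_2,\dots$ of $\mathcal T_n(P_X)$, there is a bin whose score $F$ satisfies*
$$|\{\mathbf x\in\mathcal T_n(P_X):F(\mathbf x)\ge F(\mathbf x_r)\}|\le r\,e^{cn/\log n}\quad\text{for all }r.$$

*Proof:* If fewer than two letters occur at least $\sqrt n$ times, then $|\mathcal T_n(P_X)|\le e^{c\sqrt n\log n}$ and any bin works. Assume otherwise.

Take $a$ and $(u_x)$ from (22), and identify $u_x$ with $x$. Put
$$b(u)=d(u,u)+a(u),\qquad\ell(x,u)=b(u)-a(x)-d(x,u).$$
After a small perturbation of $a$, the values of $b$ are distinct and (22) still holds. Then $\ell(x,x)=0$, and $\ell(x,u)\ge\gamma>0$ for $x\ne u$.

Choose two letters $\alpha,\alpha'$ that occur at least $\sqrt n$ times, labeled so that $\beta=b(\alpha)-b(\alpha')>0$. Suppose $\mathbf u$ is obtained from a member of $\mathcal T_n(P_X)$ by changing $j$ copies of $\alpha$ to $\alpha'$. For every $\mathbf x\in\mathcal T_n(P_X)$,
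$$d(\mathbf x,\mathbf u)=n\,\mathbb E[b(X)-a(X)]-j\beta-\sum_i\ell(x_i,u_i).\tag{23}$$
Thus the type of $\mathbf u$ imposes a penalty $j\beta$ that no codeword can avoid. We use this penalty to encode the ranking.

Fix an integer $\rho\ge2$ with $\rho\beta>\beta+\ell(\alpha,\alpha')$, and let $K=\lfloor\log_\rho\sqrt n\rfloor$. Let $k(r)\le K$ be the least positive integer $k$ with $r\le|\mathcal X|^{nk/K}$. Obtain $\mathbf u_r$ from $\mathbf x_r$ by changing $\rho^{k(r)}$ copies of $\alpha$ to $\alpha'$, and take the bin $\{\mathbf u_r\}_r$.

Suppose $F(\mathbf x)\ge F(\mathbf x_r)$. Since $F(\mathbf x_r)\ge d(\mathbf x_r,\mathbf u_r)$, equation (23) shows that some $r'$ satisfies
$$\rho^{k(r')}\beta+\gamma\,d_{\rm H}(\mathbf x,\mathbf u_{r'})\le\rho^{k(r)}\big(\beta+\ell(\alpha,\alpha')\big)<\rho^{k(r)+1}\beta,$$
where $d_{\rm H}$ is the Hamming distance. Hence $k(r')\le k(r)$ and $d_{\rm H}(\mathbf x,\mathbf u_{r'})\le c\sqrt n$. There are at most $r|\mathcal X|^{n/K}$ choices of $r'$, and at most $e^{c\sqrt n\log n}$ choices of $\mathbf x$ for each. ∎

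For each $l$, order $\mathcal T_n(P_X)$ by decreasing $\mathbb P\{L=l|\mathbf X=\mathbf x\}$ and apply Lemma 4. Choosing the earliest codeword in this order is a maximum likelihood rule, where ties between identical codewords are broken uniformly. If $\mathbf X$ has position $r$, this rule errs with conditional probability at least
$$\frac12\Big[1-\Big(1-\frac r{|\mathcal T_n(P_X)|}\Big)^{M-1}\Big]\ge\frac14\min\Big\{1,\frac{(M-1)r}{|\mathcal T_n(P_X)|}\Big\}.$$
Since $N\le re^{cn/\log n}$, comparison with (4) completes the proof of Theorem 4. ∎

### C. Vanishing of the Divergence Term

We show that, under either hypothesis of Theorem 6,
$$C_q^\star(B,P_X)=\max_{P_{V|Y}:\,I(Y;V)\le B}I(X;V)\quad\text{for every }P_X.\tag{24}$$
Together with Section IV and the converses for unrestricted decoders, this proves Theorem 5 and the rest of Theorem 6.

*Full rank.* Take $a$ from (22) and $\theta=(s,sa)$. Given $\delta>0$, for large $s$ we have $g_{\theta,u_x}(x)\ge1-\delta$ for all $x$. For any pmf $p$, the mixture $\sum_xp(x)g_{\theta,u_x}$ lies in $\mathcal K_\theta$ and dominates $(1-\delta)p$. Thus $D(p\|\mathcal K_\theta)\le-\log(1-\delta)$, which gives (24).

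*Noisy channels.* We first show that $\{e^f:f\in\mathcal F\}$ spans $\mathbb R^{\mathcal X}$. This is a finite version of the uniqueness of the spectral measure of a max-stable law. Suppose that $\nu\ne0$ and
$$\sum_x\nu(x)\max_u\omega_uq(x,u)=0\quad\text{for all }\omega\in(0,\infty)^{\mathcal U}.$$
Fix $u_0$ and put $t_u(x)=q(x,u)/q(x,u_0)$. The right derivative in $\omega_{u_0}$ at $\omega_{u_0}=1$ gives
$$\sum_x\nu(x)q(x,u_0)\,\mathbb 1\{\omega_ut_u(x)\le1\text{ for all }u\}=0.$$
The vectors $t(x)$ are distinct, because no two rows are proportional. Choose $x_0$ whose vector is coordinatewise minimal within the support of $\nu$, and set $\omega_u=1/t_u(x_0)$. Exactly one nonzero term remains, a contradiction.

The convex cone generated by $\{e^f\}$ therefore has an interior point $h>0$. For some $\epsilon>0$, it contains the pointwise product $h\phi$ for every $\phi\in[1,1+\epsilon]^{\mathcal X}$. Let $P'$ be a pmf of full support and take $\theta=(1,\log(P'/h))$. Then $\mathcal K_\theta$ contains the normalization of every such $P'\phi$.

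Under (8), each function $P_{V|X}(v|\cdot)$ with $P_V(v)>0$ is proportional to such a $\phi$. We may thus take $g_v\propto P'(\cdot)P_{V|X}(v|\cdot)$ in (6). Letting $P'\to P_X$ gives (24). ∎

*Proof of Corollary 1:* The case $|\mathcal U|=2$ is Theorem 3. At full rank, (24) gives $C=C_q^\star\le C_q\le C$. If $|\mathcal X|=2$ and the rank is not full, then it is one, and $C_q=C_q^\star=0$ by Section VII-A. For $B\ge\log|\mathcal Y|$, the function $C_q^\star$ is at its maximum and so equals its envelope. ∎

## VIII. Concluding Remarks

We characterized the capacity with time sharing of the mismatched receiver of [1], for positive metrics and the constant composition ensemble. We also identified the metrics for which this receiver loses nothing on any channel. Three questions remain.

*1)* Without time sharing, our general result is $C_q^\star\le C_q\le\operatorname{conc}C_q^\star$. Outside the cases of Corollary 1 and Theorem 5, we have not shown that the lower bound is tight at points where the two bounds differ.

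*2)* We have not determined the reliability function when $\operatorname{rk}(d)<|\mathcal X|$.

*3)* In the WAK problem the transmitter may use a structured partition in place of a random hash. Our converses do not cover such partitions, so for general metrics the rate in Theorem 6 is only known to be achievable.

## Appendix A: Proof of Lemma 1

We show that every $\mathbf x$ is within Hamming distance $c(1+\|z(\mathbf x)\|)$ of $\mathcal S$. This is a discrete analogue of Hoffman's error bound [21]. The lemma then follows from the volume bound for Hamming balls.

Let $\mathbf u\in\mathsf B'$ attain $F'(\mathbf x)$. By the definition of $\mathsf B'$, some $\mathbf x^*\in\mathcal T_n(P_X)$ has $d(\mathbf x^*,\mathbf u)\ge\tau$. By changing at most $c\|z(\mathbf x)\|$ symbols of $\mathbf x$, we obtain $\mathbf x'\in\mathcal T_n(P_X)$ whose deficit $\sigma=|\tau-d(\mathbf x',\mathbf u)|^+$ is at most $c\|z(\mathbf x)\|$.

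Form a directed multigraph on $\mathcal X$ with an edge $x_i'\to x_i^*$ for each position where the two sequences differ. They have the same type, so every vertex has equal in-degree and out-degree. The edges therefore split into cycles of length at most $|\mathcal X|$.

Replacing $x_i'$ by $x_i^*$ along one cycle preserves the type. It changes the score by a number from a finite set that depends only on $d$. Let $\gamma_0$ be the least positive member of this set, or $1$ if there is none.

If $\sigma>0$, the changes over all cycles sum to at least $\sigma$. Applying only cycles of positive gain, we reach a score of at least $\tau$ after at most $\lceil\sigma/\gamma_0\rceil$ cycles. The resulting sequence lies in $\mathcal S$. ∎

## Appendix B: Bounds for the Examples

Let $d(x,u)=\mathbb 1\{x=u\}$ and $\imath(x)=-\log P_X(x)$. Given $\theta=(s,a)$, let $\pi$ be the pmf proportional to $e^a$. Then $g_{\theta,u}(x)\le\pi(x)$ for $x\ne u$, and $g_{\theta,u}(u)\le1$. By (7) and $\log t\le t/e$,
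$$E_0(P_X,P_{U|X})\le\frac1e+\mathbb E[\imath(X)\mathbb 1\{U=X\}].\tag{25}$$

In Example 2, $\mathbb P\{U=X\}\le\frac12$ and $\imath(X)=\log(2k)$. The rate in [1, Corollary 6] is $H(X)-\max E_0$, so (25) gives the stated bound.

In Example 1, we split the expectation in (25) into two parts. Since $\mathbb P\{T\ge t\}\le1/t$ for all real $t>0$, the event $\imath(X)\le2T$ contributes at most $2$. Given $T=t$, the complementary event contributes
$$\sum_{x:\,\imath(x)>2t}\imath(x)e^{-\imath(x)}P_{U|Y}(x|x^t)\le2te^{-2t}\,2^t\le\frac4{e^2}.$$
Here $x^t$ is the $t$-bit prefix of $x$, and we used that there are $2^t$ prefixes. Hence $E_0\le1/e+2+4/e^2<3$ for all $P_X$ and $P_{U|Y}$.

Finally, in the exponent of [1, Theorem 5], choose $Q_Y=P_Y$ and $Q_{X|YU}=P_{X|Y}$. The divergence and conditional mutual information terms vanish. The remaining term is at most $|E_0-R|^+$, which is zero for $R\ge3$. ∎
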